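# Recovering Communities from Timestamps: A Multiresolution Kesten–Stigum Bound for Sparse Dynamic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Communities in a dynamic network can differ in whom they contact and in when they are active. We ask how many events are needed to find them when their activity is unknown and varies over many time scales. We study Poisson block models with a fixed number of communities, bounded affinity and average degree, constant total event rate, and equal mean activity across communities. From the mean affinity and the lagged covariances of the activity we define a number $\kappa$. If $\kappa>1$, a polynomial-time algorithm finds a partition correlated with the truth, without knowing the affinity function or its covariances.

The bound is sharp for two equal communities with constant assortativity, modulated by a symmetric two-state Markov chain or a random Haar series: no estimator succeeds if $\kappa<1$. For a subfamily of the Markov models, containing both the static block model and a model in which only timestamps are informative, we determine the optimal overlap and approach it in polynomial time. For any number of communities under finite-state Markov modulation, low-degree tests fail if $\kappa<1$. Two examples show that methods based on unordered snapshots can need arbitrarily many times more events, and that bursts can let exhaustive search succeed at arbitrarily small $\kappa$.

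## 1 Introduction

A stream of interactions $(u,v,t)$ offers two kinds of evidence that two nodes belong together. They may take part in the same event, or in different events at nearby times. Romero, De Bie, Heard and Modell [1] call these cross-sectional and longitudinal alignment, and argue that the relevant notion of "nearby" spans many resolutions. Their ANIE method estimates a node subspace and then thresholds wavelet coefficients. Its subspace guarantee assumes a fixed number of basis functions and degrees growing faster than $\log^3N$.

This leaves a basic question open. When each node has only a few events, what is the evidence at each time scale worth, and can scales that are individually useless be combined?

Consider two communities of equal size, $\mu N$ events in total, and constant assortativity $\lambda$. Measure time so that one event occurs per unit on average. Suppose that sending activity shifts between the communities according to a Haar series with random signs and amplitude $\theta_j$ at scale $2^j$. Our results show that recovery is possible in polynomial time when

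$$
\kappa=2\mu\lambda^2+\mu\sum_j2^j\theta_j^4
$$

exceeds one, and is impossible when it is below one. The first term is the Kesten–Stigum ratio of the aggregated graph. Each time scale adds a term of its own.

**Contributions.** Section 3 defines $\kappa$ for any fixed number of communities and a general affinity function. Section 4 gives an algorithm that succeeds when $\kappa>1$, lower bounds for the Markov and Haar families, and the optimal overlap for a two-state subfamily. Section 5 applies the results to timestamps alone, to signals spread over many scales, and to bursts. Proofs are in the appendix.

## 2 Related Work

**Static Block Models.** The two-community threshold is due to Mossel, Neeman and Sly [2, 3] and Massoulié [4]. Abbe and Sandon [5] attain the Kesten–Stigum bound for general block models. Optimal accuracy for two symmetric communities follows from [6] and the uniqueness theorem of Yu and Polyanskiy [7]. Edge labels with a fixed, known relation to the communities can be handled by weighted spectral methods [8]. Here that relation is unknown and may change a number of times proportional to $N$.

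**Several Sources of Evidence.** The closest threshold formulas are those for contextual block models, where a graph term is added to a term from independent Gaussian covariates [9–11]. Bipartite and hypergraph models [12, 13] correspond to activity that is refreshed independently in known bins. In our setting one set of events carries every scale, and no bins are given. Lei, Zhang and Zhu [14] study layers whose assortativity has unknown sign.

**Hidden Markov Models.** Huang, Kakade, Kong and Valiant [15] show that a sample size linear in the alphabet size is the right order for learning two-state hidden Markov models. Section 5.1 gives the exact constant for a symmetric continuous-time version. Clustering has also been studied for block Markov chains [16] and for Gaussian emissions [17].

**Techniques.** Estimating with long walks computed by color coding [18] follows Hopkins and Steurer [19]. The lower bounds use the second moment method as in [20] and the low-degree method [21]. The second stage follows the plan of [6], and its analysis adapts the degradation argument of [7], which rests on an inequality of Evans, Kenyon, Peres and Schulman [22]. The main new ingredient is a matrix-weighted walk that may jump between events at nearby times. It avoids repeated events while allowing repeated nodes, which makes its moments tractable for deterministic affinities with no mixing assumption.

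## 3 Community Recovery under an Unknown Affinity Function

### 3.1 A Sparse Poisson Block Model

Fix $D\ge2$ and a probability vector $\pi$ on $[D]$ with positive entries. Put $r=D-1$, and choose features $x:[D]\to\mathbb R^r$ with mean zero and identity covariance under $\pi$.

**Definition 3.1 (Sparse dynamic block model).** The nodes $u\in[N]$ have labels $z_u$ whose empirical distribution tends to $\pi$. For each ordered pair $(u,v)$, including $u=v$, events arrive on $[0,T]$ as an independent Poisson process of intensity $N^{-2}S_{z_uz_v}(t)$. Here $T/N\to\mu\in(0,\infty)$ and

$$
S_{zz'}(t)=1+a_1(t)^\top x(z)+a_2(t)^\top x(z')+x(z)^\top c(t)x(z')\in[0,S_{\max}].
$$

The measurable functions $a_1,a_2,c$ may depend on $N$, while $S_{\max}$ does not.

This is the block case of the COSIP model of [1]. Every matrix with $\pi\otimes\pi$-average one has such an expansion, so the formula only requires a constant total event rate. The vectors $a_1,a_2$ describe sending and receiving activity, and $c$ describes assortativity.

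Fix a period $P>0$ that divides $T$. It accommodates daily rhythms or a wavelet grid, and is arbitrary for the Markov models below. Write $\operatorname{av}$ for the average over $k=0,\dots,T/P-1$, and extend all functions by zero outside $[0,T]$.

**Assumption 1.** Weak-$*$ in $L^\infty$, for $i,j\in\{1,2\}$,

$$
\operatorname{av}a_i(t+kP)\to0,\qquad \operatorname{av}c(t+kP)\to\bar c(t),\qquad \operatorname{av}a_i(t+kP)a_j(t'+kP)^\top\to C_{ij}(t,t').
$$

Limits always exist along a subsequence. The real restriction is that the first is zero, so that the communities have equal mean activity.

The **overlap** of a partition $f\in\{\pm1\}^N$ is $\operatorname{ov}(f)=\|N^{-1}\sum_uf_ux(z_u)\|$. It tends to zero for a random guess.

### 3.2 Cross-Sectional and Longitudinal Signal

Each event has two **slots**, a sender (role 1) and a receiver (role 2). A **link** is an ordered pair of distinct slots. Shift its times by a common multiple of $P$ so that the first lies in $[0,P)$. Its **description** $\omega$ and **correlation** $\Gamma(\omega)$ are as follows.

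- A *direct* link joins the two slots of one event. Its description is $(t,i)$, where $i$ is the first role. Its correlation is $\bar c(t)$ if $i=1$ and $\bar c(t)^\top$ if $i=2$.
- A *lagged* link joins slots of different events. Its description is $(t,t',i,j)$ and its correlation is $C_{ij}(t,t')$.

Let $\nu$ be $\mu/P$ times Lebesgue measure on descriptions, summed over roles. For matrix-valued functions $w,w'$, define an operator on $r\times r$ matrices by

$$
\mathcal K_{w,w'}(X)=\int w(\omega)\,X\,w'(\omega)^\top\,d\nu(\omega).
$$

Its norm is taken with respect to the Frobenius norm.

**Definition 3.2 (Multiresolution Kesten–Stigum ratio).** Let $\Gamma_L$ be the restriction of $\Gamma$ to lags at most $L$. Then $\kappa=\sup_L\|\mathcal K_{\Gamma_L,\Gamma_L}\|\in[0,\infty]$.

For lower bounds the labels are uniform among labelings with exact proportions $\pi$, and the affinity is random and independent of them.

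**Definition 3.3 (Two-community model).** Here $4\mid N$, the labels $\sigma_u=\pm1$ are uniform subject to $\sum_u\sigma_u=0$, and

$$
S_{\sigma\sigma'}(t)=1+s(t)(\alpha\sigma+\beta\sigma')+\lambda\sigma\sigma'\ge0.
$$

We consider two hidden modulators $s$.

- *Markov:* $s$ is a stationary chain on $\{\pm\theta\}$ that flips at rate $\gamma>0$.
- *Haar:* $s(t)=\sum_j\theta_j\sum_k\epsilon_{jk}\psi(2^{-j}t-k)$. Here $j$ runs over a fixed finite set of integers, $\psi=1_{[0,1/2)}-1_{[1/2,1)}$, the $\epsilon_{jk}$ are independent uniform signs, and $P=2^{\max j}$.

Assumption 1 holds almost surely by the ergodic theorem, and

$$
\kappa=2\mu\lambda^2+\mu(\alpha^2+\beta^2)^2\mathcal E,\qquad 
\mathcal E=\frac{\theta^4}{2\gamma}\ \text{(Markov)},\qquad \mathcal E=\sum_j2^j\theta_j^4\ \text{(Haar)}.\tag{1}
$$

## 4 LAWS: Lagged Walk Sums

### 4.1 First Stage: Summing over Walks

A **weight function** is a bounded map $w$ from descriptions to $r\times r$ matrices that vanishes at large lags and is transposed when the link is reversed.

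A **walk** of length $\ell$ is a sequence of nodes $u_0,\dots,u_\ell$ with a step between consecutive nodes. A step is either a link from a slot of $u_{k-1}$ to a slot of $u_k$, with weight $w(\omega)$, or a *dummy* with weight $-N^{-1}\int w\,d\nu$. The dummy centers the sum. Nodes may repeat, but no event may appear in two steps. Define

$$
M_w(u,v)=\sum_{\text{walks from }u\text{ to }v}\ (\text{ordered product of the step weights})\in\mathbb R^{r\times r}.
$$

The first stage computes $M_w$ for all $w$ in a finite grid indexed by a resolution parameter $J$. It applies these matrices to independent Gaussian vectors, adds the results and rounds. Appendix A gives the details.

**Theorem 4.1 (Recovery above the threshold).** *In the model of Definition 3.1, suppose that Assumption 1 holds and $\kappa>1$. For every sufficiently large fixed $J$ and every $\delta>0$, there is $\eta>0$ such that the output $f$ of the first stage satisfies*

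$$
\liminf_{N\to\infty}\mathbb P\big(\operatorname{ov}(f)\ge\eta\big)\ge1-\delta.
$$

*The algorithm runs in polynomial time and uses only the events and $N,T,D,P,J$.*

The labels and the affinity are deterministic here. The matrices $C_{ij}(t,t')$ need not commute or be symmetric, so one community's activity may lead another's.

### 4.2 Limits below the Threshold

Let $\mathbb Q$ be the law of the structureless network with $S\equiv1$.

**Theorem 4.2 (Sharpness for two communities).** *In the model of Definition 3.3, with either modulator, suppose that $\kappa<1$. Then every estimator satisfies $\mathbb E\operatorname{ov}(f)\to0$, even if it knows all parameters. No test distinguishes the model from $\mathbb Q$ with vanishing error probabilities.*

Proposition 5.2 will show that this fails for some other Markov modulators. A computational version holds for all of them.

**Theorem 4.3 (Low-degree lower bound).** *Let $D$ be any fixed number and let the labels be uniform with exact proportions $\pi$. Let $(a_1,a_2,c)(t)$ be a fixed function of a stationary irreducible finite-state Markov chain, independent of the labels, with $\mathbb Ea_i=0$. If $\kappa<1$, every polynomial $F$ of degree $o(N)$ in the event counts satisfies*

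$$
\mathbb E F\le O(1)\,\big(\mathbb E_{\mathbb Q}F^2\big)^{1/2}.
$$

### 4.3 Second Stage: Local Refinement

Consider the Markov model of Definition 3.3 with $|\alpha|,|\beta|,\theta\le1$ and $\lambda=\alpha\beta$. Then

$$
S_{\sigma\sigma'}(t)=\sum_{\xi=\pm1}\frac{1+\xi s(t)}2(1+\alpha\xi\sigma)(1+\beta\xi\sigma').\tag{2}
$$

Thus each event has a hidden topic $\xi$, which follows the modulator and attracts the two participants. Taking $\theta=0$ gives the static block model. Taking $\beta=0$ leaves only timestamps informative.

Define a random tree of generations, starting from a root node $o$. Each node has $\operatorname{Poisson}(\mu)$ new events in each role. Each new event sits at time zero on its own copy of $\mathbb R$, which carries a unit-rate Poisson process of further events. All free slots on this line are filled with new nodes, which belong to the next generation.

Place a uniform sign at the root and propagate it in Markov fashion. The correlation is $\alpha$ between a topic and its sender, $\beta$ between a topic and its receiver, and $\theta$ between a topic and its point on the line. Along a line it is $e^{-2\gamma|t-t'|}$. Set

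$$
\rho_k=\mathbb E\big|\mathbb E[\sigma_o\mid\text{tree, labels of generation }k]\big|,\qquad\rho^*=\lim_{k\to\infty}\rho_k.
$$

The limit exists because $\rho_k$ is nonincreasing. The second stage computes a posterior on a finite part of this tree around each node, using first-stage estimates at the leaves.

**Theorem 4.4 (Optimal overlap).** *In the Markov model with $|\alpha|,|\beta|,\theta\le1$ and $\lambda=\alpha\beta$:*

1. *Every estimator satisfies $\limsup\mathbb E\operatorname{ov}(f)\le\rho^*$.*
2. *For every $\epsilon>0$, a polynomial-time algorithm that knows the parameters attains $\liminf\mathbb E\operatorname{ov}(f)\ge\rho^*-\epsilon$.*
3. *$\rho^*>0$ if and only if $\kappa>1$.*

### 4.4 Parameter Selection and Computational Efficiency

Every sufficiently large $J$ works in Theorem 4.1, so the informative scales need not be identified. The cost is that the exponent in the running time grows with $J$, and the guaranteed overlap decreases. The algorithm establishes the threshold and has not been optimized for practical use.

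## 5 Case Studies

All three examples take $\alpha=1$ and $\beta=\lambda=0$. Receivers are then uniformly random, so the data amount to one list of timestamps for each sender.

### 5.1 Timestamps Alone

With the Markov modulator, Theorem 4.4 shows that communities can be recovered better than chance if and only if

$$
\mu\theta^4>2\gamma.
$$

For slow switching, this allows fewer than one event per node on average.

### 5.2 Signal Spread over Many Scales

Call a method **single-resolution** if it splits $[0,T]$ into equal bins and uses only the unordered collection of their count matrices. The width is fixed in advance but may depend on $N$ and the parameters.

Any partition computed from the Haar subspace estimate of [1] is of this kind, for any fixed choice of maximum level. Indeed, the Haar transform is orthogonal, so the Gram matrix of the unfolded coefficients is proportional to $\sum_I\mathbb Y(I)^\top\mathbb Y(I)$. Here $\mathbb Y(I)$ is the count matrix of a finest bin $I$.

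**Proposition 5.1 (Unbounded gain from multiresolution).** *Take the Haar modulator with $\theta_j=\epsilon2^{-j/4}$ for $j=1,\dots,m$, where $0<\epsilon\le1/9$. The first stage succeeds when $\mu>1/(m\epsilon^4)$. Whatever the value of $m$, every single-resolution method has vanishing expected overlap when $\mu<1/(18\epsilon)^4$.*

The ratio of the two sample sizes grows linearly with the number of scales.

### 5.3 Bursts

**Proposition 5.2 (Recovery below the bound).** *For every $\epsilon>0$ there are a value of $\mu$ and a symmetric Markov modulator on $\{-1,0,1\}$ such that $\kappa<\epsilon$, while exhaustive search attains overlap at least $1/4$ with probability tending to one.*

Theorem 4.3 applies to this model. This is evidence for a statistical–computational gap with two equal communities, where the static symmetric model has none.

## 6 Discussion and Conclusion

Cross-sectional and longitudinal evidence combine in a single operator. Under Assumption 1, recovery is efficient once its norm exceeds one, and the constant one cannot be improved in general.

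The results have several limitations. They assume bounded average degree, constant total rate and fixed memberships. Theorem 4.3 concerns detection by polynomials and is not a lower bound against all efficient algorithms. The optimal overlap and the critical case $\kappa=1$ are settled only for the family in Theorem 4.4. The information-theoretic threshold for bursty modulators remains open.

# Appendix

Throughout, $K$ denotes a constant independent of $N$ that may change between occurrences. We use the Mecke formula [23]: the expected sum of a function over tuples of distinct Poisson points is its integral against the product intensity.

## A Full Algorithm

Let $\mathcal W_J$ be the finite set of weight functions that vanish at lags above $2^J$, are constant on the time grid of mesh $P2^{-J}$, and have entries in $2^{-J}\mathbb Z\cap[-J,J]$. These sets increase with $J$. Put $\ell=\lceil J\log N\rceil$ and use $T/N$ in place of $\mu$. The first stage is as follows; the second is given in Appendix E.

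1. **Walk sums.** For each $w\in\mathcal W_J$, approximate $M_w$. Let $M_w^{ab}$ be the $N\times N$ matrix of its $(a,b)$ entries.
2. **Random projection.** With independent standard Gaussian vectors $g_{wab}$ and the convention $0/0=0$, set
$$y=\sqrt N\sum_{w,a,b}M_w^{ab}g_{wab}\big/\|M_w^{ab}\|_F.$$
3. **Rounding.** Let $[y]_B$ denote clipping to $[-B,B]$. With independent $U_k$ uniform on $[-1,1]$, set
$$\tilde y=\tfrac12\sum_{1\le k\le\log N}4^{-k}U_k[y]_{2^k}.$$
Output independent signs $f_u$ with means $\tilde y_u-N^{-1}\sum_v\tilde y_v$.

For step 1, color the events independently with $2\ell$ colors. A walk using $n$ events receives distinct colors with a known probability, depending only on $n$, of at least $e^{-2\ell}$. Dynamic programming over color sets sums these walks in time $4^\ell N^{O(1)}$. Dividing by that probability gives an unbiased estimate of $M_w$.

By the Mecke formula and (3) below, the sum of the norms of all walk weights has expectation at most $N(1+2\int\|w\|_Fd\nu)^\ell=N^{O(1)}$ for large $N$. Averaging over polynomially many colorings therefore gives Frobenius error at most one, with probability tending to one.

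## B Proof of Theorem 4.1

Choose $L$ with $\|\mathcal K_{\Gamma_L,\Gamma_L}\|>1$. The function $w=\Gamma_L$ satisfies

$$
\|\mathcal K_{w,\Gamma}\|^2>\max\{1,\|\mathcal K_{w,w}\|\}.
$$

This strict inequality survives a small $L^2(\nu)$ perturbation with bounded lags, so it holds for some $w\in\mathcal W_{J_0}$. Fix this $w$, write $M=M_w$, and fix $\tilde\kappa$ strictly between the two sides.

**Step 1: two kernels.** Let $\hat\pi$ be the empirical label distribution. Kernels on $[D]$ are composed with respect to $\hat\pi$.

The expected number of links from $u$ to $v$ with description in $d\omega$ is $N^{-1}p_N(\omega;z_u,z_v)\,d\nu$, where $p_N$ is uniformly bounded. Slots of role $i$ at $u$ have intensity $N^{-1}(1+a_i(t)^\top x(z_u)+o(1))$. Assumption 1 therefore gives the weak convergence

$$
p_N(\omega;z,z')\to1+x(z)^\top\Gamma(\omega)x(z').\tag{3}
$$

Let $\mathcal T_N(z,z')$ be $N$ times the expected total weight of a step, dummy included, between nodes with these labels. Reversal symmetry makes $\mathcal T_N$ self-adjoint on $L^2(\hat\pi;\mathbb R^r)$. By (3),

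$$
\mathcal T_N(z,z')\to\int w\;x(z)^\top\Gamma x(z')\,d\nu.
$$

The limit annihilates constants and sends $Xx(\cdot)$ to $\mathcal K_{w,\Gamma}(X)x(\cdot)$. Hence $\kappa_N:=\|\mathcal T_N\|\to\|\mathcal K_{w,\Gamma}\|$, and

$$
\|\mathcal T_N^k(z,z')\|_F\le K\kappa_N^k\qquad(k\ge1).\tag{4}
$$

Let $\varphi$ be a unit eigenfunction with eigenvalue $\pm\kappa_N$. It is uniformly bounded and has mean $o(1)$.

For steps shared by two walks, define $\mathcal S_N(z,z')(X)=\int wXw^\top p_N\,d\nu$. These maps preserve positive semidefiniteness. By (3), $\sum_{z'}\hat\pi_{z'}\mathcal S_N(z,z')\to\mathcal K_{w,w}$ for each $z$.

The matrix $X_0=\sum_{n\ge0}\tilde\kappa^{-n}\mathcal K_{w,w}^n(I)\succeq I$ satisfies $\mathcal K_{w,w}(X_0)=\tilde\kappa(X_0-I)$. So for large $N$ we have $\sum_{z'}\hat\pi_{z'}\mathcal S_N(z,z')(X_0)\preceq\tilde\kappa X_0$. Iterating gives

$$
\operatorname{tr}\mathcal S_N^k(z,z')(I)\le K\tilde\kappa^k.\tag{5}
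$$

The left side is the integral of $\|w_1\cdots w_k\|_F^2$ over chains of $k$ links. It therefore bounds the integral of any product of two entries of $w_1\cdots w_k$.

Fix $\zeta<1$ with $\tilde\kappa\le\zeta\kappa_N^2$ for large $N$. Take $J\ge J_0$ large enough that $\zeta^\ell\le1/N$.

**Step 2: pairs of walks.** Put $A=\sum_{u,v}\varphi(z_u)^\top M(u,v)\varphi(z_v)$. The events of a walk are distinct and its nodes are unrestricted, so the Mecke formula gives exactly

$$
|\mathbb EA|=N\kappa_N^\ell.
$$

Expand $\mathbb EA^2$ and $\mathbb E\|M\|_F^2$ into *diagrams*. A diagram records the type of each step in two walks (dummy, direct or lagged, with roles), and a partial matching that specifies their common events. For $\|M\|_F^2$ we also identify the two initial nodes and the two final nodes.

Associate a bipartite multigraph $H$ with each diagram.

- Its *node vertices* are the node variables, identified when a shared slot or the endpoint condition forces this. Each is summed freely over $[N]$.
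- Its *clusters* are the classes of steps generated by sharing an event.
- Its edges are the slots used, each joining its node to its cluster. A dummy is a cluster with two edges of its own.

Each walk is a trail in $H$, and the two trails cover $H$. In $\mathbb EA^2$, the empty matching contributes $(\mathbb EA)^2$. In all remaining cases $H$ is connected. Let $g\le4\ell$ be its number of edges minus its number of vertices plus one.

Only endpoints can be leaves, so $\sum_{\deg\ge3}(\deg-2)\le2g+2$. Call a vertex *special* if it has degree at least three, is an endpoint, or is adjacent to a cluster of degree at least three. The special vertices have total degree $O(g+1)$. In particular, special clusters contain $O(g+1)$ steps.

The rest of $H$ consists of $O(g+1)$ *segments*: paths between special nodes whose interior vertices are not special. A cluster of degree two is either one unshared step or one link used by both walks. A walk visiting a nonspecial node uses both its edges. Each segment is thus *single* or *double*, meaning that it is traversed entirely by one walk or entirely by both.

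Group diagrams into a *pattern* if they differ only in the step types inside segments. A pattern is determined by its segment lengths and its *skeleton*. The skeleton is $H$ with each segment contracted to an edge, together with the two routes and the types and matchings in special clusters. There are at most $(K(g+1))^{K(g+1)}$ skeletons, and hence at most $\ell^{K(g+1)}$ patterns, for each $g$.

We now evaluate a pattern by the Mecke formula. Each node vertex gives a factor $N$ and an average over its label. Each used slot gives $1/N$, after unused slots are summed out. A special cluster with $n$ events gives at most $K^nN$, because its times are connected by bounded lags. Each other cluster gives $N$ times a kernel from Step 1. The total power of $N$ is therefore $1-g$.

Fix the labels and matrix indices at the special nodes; the indices have $K^{g+1}$ choices. Summing over types and interior labels turns a single segment of $k$ steps into an entry of $\mathcal T_N^k$, which is bounded by (4). A double segment is bounded by (5) for either relative direction, since reversal transposes the product. If double segments contain $n_2$ links in total, we obtain

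$$
|\text{contribution of the pattern}|\le K^{g+1}N^{1-g}\kappa_N^{2\ell}\zeta^{n_2}.\tag{6}
$$

**Step 3: second moments.** Summing (6) over all patterns gives $\operatorname{Var}A\le\ell^KN\kappa_N^{2\ell}=o((\mathbb EA)^2)$.

For $\mathbb E\|M\|_F^2$ the two trails have the same endpoints, and there are three cases.

- If $g=0$, the trails are the same path. Then $n_2=\ell$, and the contribution is at most $KN\zeta^\ell\kappa_N^{2\ell}\le K\kappa_N^{2\ell}$.
- If $g=1$, the edges covered once form an even subgraph, which is empty or is the unique cycle. If it is empty, then $n_2\ge\ell-K$ and the total is $o(\kappa_N^{2\ell})$. Otherwise the trails share an initial and a final path, and follow the two arcs of the cycle in between. Each of these four parts contains at most one segment. The skeleton and the two double lengths $i,j$ determine the single lengths, so the total is at most $K\kappa_N^{2\ell}\sum_{i,j\ge0}\zeta^{i+j}$.
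- The patterns with $g\ge2$ contribute at most $\kappa_N^{2\ell}\sum_{g\ge2}\ell^{K(g+1)}N^{1-g}=o(\kappa_N^{2\ell})$.

Thus $\mathbb E\|M\|_F^2\le K\kappa_N^{2\ell}$.

**Step 4: rounding.** With probability at least $1-\delta-o(1)$, we have $|A|\ge N\kappa_N^\ell/2$ and $\|M\|_F\le K\delta^{-1/2}\kappa_N^\ell$. The approximation error from Appendix A is negligible because $\kappa_N^\ell\to\infty$.

Write $\Phi_a=(\varphi_a(z_u))_u$, so that $\|\Phi_a\|\le\sqrt N$. For some $a,b$,

$$
\|(M^{ab})^\top\Phi_a\|\ge\sqrt N\kappa_N^\ell/(2r^2).
$$

Given the matrices, $N^{-1}\langle\Phi_a,y\rangle$ is then a centered Gaussian with variance at least $\delta/K$. The other terms of $y$ are independent and only increase this variance. Also $\mathbb E\|y\|^2\le r^2|\mathcal W_J|N$.

Outside an event of probability $O(\delta)$, it follows that $N^{-1}|\langle\Phi_a,y\rangle|\ge\eta_1$ and $\|y\|^2\le K_1N$, for constants $\eta_1,K_1$ depending on $\delta$ and $J$. Clipping at $2^k$ changes the first quantity by at most $KK_12^{-k}$, which is below $\eta_1/2$ for a fixed large $k$.

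Condition on everything except $U_k$. Then $N^{-1}\langle\Phi_a,\tilde y\rangle$ is uniform on an interval of length at least $4^{-k}\eta_1/2$. Its absolute value is therefore at least $\delta4^{-k}\eta_1/4$ with probability at least $1-\delta$.

Centering and drawing the signs change this quantity by $o_{\mathbb P}(1)$. Finally, $\varphi_a=v^\top x+o(1)$ with $\|v\|\le1+o(1)$, so the overlap is bounded below. Rescaling $\delta$ finishes the proof. ∎

**Remark B.1.** The output satisfies $N^{-1}\sum_uf_u\to0$ in probability, and the algorithm is equivariant under permutations of the nodes. Deleting $O(1)$ nodes and a time set of measure $o(N)$ preserves (3) and the intensity bound. The theorem therefore holds after such a deletion, with the same $\eta$.

## C Proof of Theorem 4.2

Let $L$ be the likelihood ratio with respect to $\mathbb Q$. Primes denote an independent copy of the labels and the affinity. Put $R=N^{-1}\sum_ux(z_u)x(z'_u)^\top$. The exponential formula for Poisson processes gives $\mathbb E_{\mathbb Q}L^2=\mathbb Ee^Z$, where

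$$
Z=\frac1{N^2}\sum_{u,v}\int_0^T(S_{z_uz_v}-1)(S'_{z'_uz'_v}-1)\,dt
=\int_0^T\Big[\sum_ia_i^\top Ra_i'+\operatorname{tr}(c^\top Rc'R^\top)\Big]dt.\tag{7}
$$

The cross terms vanish because $\sum_ux(z_u)=0$.

**Lemma C.1.** *In Definition 3.3, allow any bounded random modulator, and set $X=(\alpha^2+\beta^2)\int_0^Tss'\,dt$. Suppose that $\mathbb Ee^{hX}\le e^{h^2bT/2}$ for all real $h$, and that $\mu(2\lambda^2+b)<1$. Then the conclusions of Theorem 4.2 hold.*

*Proof.* Here $Z=RX+T\lambda^2R^2$, so $\mathbb E[e^Z\mid R]\le\exp\{T(2\lambda^2+b)R^2/2\}$. Moreover,

$$
\mathbb P\Big(R=\frac{4i}N\Big)=\binom{N/2}{N/4+i}^2\Big/\binom N{N/2}\le\frac K{\sqrt N}\exp\Big(-\frac{8i^2}{N+2}\Big).
$$

The inequality follows by comparing successive binomial coefficients and using $(1-y)/(1+y)\le e^{-2y}$. Summing over $i$ gives $\mathbb Ee^Z=O(1)$ and $\mathbb E[R^2e^Z]=O(1/N)$. The first bound rules out a consistent test.

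Let $\langle R^2\rangle$ be the mean of $R^2$ for two independent posterior samples. Since it lies in $[0,1]$,

$$
\mathbb E\langle R^2\rangle=\mathbb E_{\mathbb Q}[L\langle R^2\rangle]\le\big(\mathbb E_{\mathbb Q}[L^2\langle R^2\rangle]\big)^{1/2}=\big(\mathbb E[R^2e^Z]\big)^{1/2}\to0.
$$

For any estimator, Cauchy–Schwarz gives

$$
\mathbb E[\operatorname{ov}(f)^2\mid\text{data},f]=N^{-2}\sum_{u,v}f_uf_v\langle\sigma_u\sigma_v\rangle\le\langle R^2\rangle^{1/2}.\qquad∎
$$

For the Markov modulator, $ss'/\theta^2$ is a stationary sign chain with flip rate $2\gamma$. Its tilted generator is symmetric, so the Feynman–Kac formula gives

$$
\log\mathbb Ee^{h\int ss'}\le T\big(\sqrt{4\gamma^2+h^2\theta^4}-2\gamma\big)\le Th^2\mathcal E/2.
$$

For the Haar modulator, $\int ss'=\sum_{j,k}2^j\theta_j^2\epsilon_{jk}\epsilon'_{jk}$, and $\cosh y\le e^{y^2/2}$ gives the same final bound. By (1), the lemma applies with $b=(\alpha^2+\beta^2)^2\mathcal E$. ∎

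## D Proof of Theorem 4.3

By the Poisson chaos expansion [23], the projection of $L$ onto polynomials of degree at most $n$ has squared norm $\mathbb E\sum_{k\le n}Z^k/k!$, with $Z$ as in (7). It suffices to bound this for $n=o(N)$. Fix a small $\delta>0$.

**Large overlaps.** The event $\|R\|_F>\delta$ has probability $e^{-\Omega(N)}$. Since $|Z|\le KN$, the truncated series is $e^{o(N)}$ in absolute value. This event contributes $o(1)$.

**Small overlaps.** Bound the series by $e^Z+e^{-Z}$. Given $R$, the variable $Z$ is an additive functional of an irreducible finite chain. For a small function $G$ on such a chain, expansion of the simple Perron eigenvalue of the tilted generator gives

$$
\log\mathbb Ee^{\int_0^TG}\le T\Big(\mathbb EG+\tfrac12\int_{\mathbb R}\operatorname{Cov}(G_0,G_t)\,dt+K\|G\|_\infty^3\Big)+K.
$$

Apply this to plus and minus the integrand in (7). The mean produces the direct links and the covariance produces the lagged links. Hence

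$$
\log\mathbb E[e^{\pm Z}\mid R]\le\frac{N+o(N)}2\int|\langle R,\Gamma R\Gamma^\top\rangle|\,d\nu+KN\|R\|_F^3+K.
$$

Write $R=U\Sigma V^\top$, $R_1=U\Sigma U^\top$ and $R_2=V\Sigma V^\top$. Then

$$
|\langle R,\Gamma R\Gamma^\top\rangle|=\Big|\sum_{a,b}\Sigma_{aa}\Sigma_{bb}(U^\top\Gamma U)_{ab}(V^\top\Gamma V)_{ab}\Big|\le\tfrac12\sum_{i=1}^2\langle R_i,\Gamma R_i\Gamma^\top\rangle.
$$

So the integral is at most $\kappa\|R\|_F^2$.

The joint label frequencies are $\pi_z\pi_{z'}(1+x(z)^\top Rx(z'))$. By Stirling's formula, each value of $R$ with $\|R\|_F\le\delta$ has probability at most

$$
KN^{-r^2/2}\exp\{-N\|R\|_F^2/2+KN\|R\|_F^3\}.
$$

These values lie on an $r^2$-dimensional lattice with spacing of order $1/N$. Since $\kappa<1$, the resulting Gaussian sum is bounded when $\delta$ is small. ∎

## E Proof of Theorem 4.4

**Step 1: local structure.** Fix $k$ and $L$, and explore from a node $u$. Reveal the new events of each node in generations below $k$. Around each such event, reveal all events in a time window of radius $L$. Call the nodes of generations below $k$ *interior*, and those of generation $k$ *leaves*.

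The explored set has size $O_{\mathbb P}(1)$. With probability $1-o(1)$, no node is met twice, and the windows are at distance at least $\sqrt N$ from each other and from the ends of $[0,T]$. The prior restrictions of $s$ to such windows are asymptotically independent in total variation, as are the labels encountered.

Each window has total intensity exactly $2L$. Each node has total intensity $\mu+o_{\mathbb P}(1)$ in each role. The joint law of the neighborhood, its labels and its modulator values is therefore asymptotically their law for $S\equiv1$, reweighted by the product of $S$ over the revealed events. By (2), this is the tree of Section 4.3, truncated to $k$ generations and to lines $[-L,L]$.

**Step 2: the upper bound.** Reveal $s$ outside the windows. Also reveal all labels except those of the interior nodes and of the first $\lceil\sqrt N\rceil$ other nodes that have no events. Let $\mathcal F_u$ contain this information and the data.

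The total intensity is constant, so the likelihood is proportional to the product of $S$ over events. The balance constraint weights each interior labeling by a binomial coefficient counting its completions on the hidden isolated nodes. Their label sum is $o_{\mathbb P}(\sqrt N)$, so these coefficients have ratios tending to one. The posterior of $\sigma_u$ is thus asymptotically the tree posterior given the leaves and the signs at the ends of the windows.

Under any conditioning on other signs, an edge of correlation $\tanh J$ transmits a change of conditional mean by a factor at most $|\tanh J|$. This is because $|\tanh(h+J)-\tanh(h-J)|\le2|\tanh J|$. Revealing one window end therefore changes the root mean by at most $2e^{-2\gamma L}$. There are $O(L^{k-1})$ ends in expectation, so

$$
\limsup_N\mathbb E\big|\mathbb E[\sigma_u\mid\mathcal F_u]\big|\le\rho_k+O(L^{k-1}e^{-2\gamma L}).
$$

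Let $O_f=N^{-1}\sum_vf_v\sigma_v$. For $\delta>0$,

$$
|O_f|\le\delta+N^{-1}\sum_uf_u\sigma_u[O_f/\delta]_1.
$$

The factor $[O_f/\delta]_1$ is within $o_{\mathbb P}(1)$ of a function of $\mathcal F_u$ and $f$. Take expectations, and then let $N\to\infty$, $\delta\to0$, $L\to\infty$ and $k\to\infty$ in this order. This proves part 1.

**Step 3: channels on the tree.** For a symmetric channel $\mathsf A$ with uniform binary input, let $m$ be the posterior mean and put $b_{\mathsf A}(t)=\mathbb E\max(|m|,t)$. We use the standard fact that $\mathsf B$ can be simulated from $\mathsf A$, written $\mathsf A\succeq\mathsf B$, exactly when $b_{\mathsf A}\ge b_{\mathsf B}$ on $[0,1]$ [24].

Write $\phi\mathsf A$ for $\mathsf A$ preceded by a sign flip of correlation $\phi$. Write $\mathsf A\star\mathsf B$ for two conditionally independent observations. Both operations preserve the order. We need two inequalities from [22]:

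$$
(\phi\mathsf A)\star(\phi\mathsf B)\succeq\phi(\mathsf A\star\mathsf B),\qquad\mathbb E_{\mathsf A\star\mathsf B}m^2\le\mathbb E_{\mathsf A}m^2+\mathbb E_{\mathsf B}m^2.\tag{8}
$$

To check them, condition on the magnitudes $m_1,m_2$. The two curves in the first inequality are

$$
\tfrac12\sum_\pm\max\{\phi|m_1\pm m_2|,\ t(1\pm\chi m_1m_2)\},
$$

with $\chi=\phi^2$ on the left and $\chi=1$ on the right. For $\chi=1$, if the first argument wins in the minus term, it also wins in the plus term. In each of the three possible cases, lowering $\chi$ does not lower the sum of the winning arguments. The second inequality reads $(m_1^2+m_2^2-2m_1^2m_2^2)/(1-m_1^2m_2^2)\le m_1^2+m_2^2$.

Let $\mathsf N_k$ be the channel from the root to generation $k$. Let $\mathsf E_k$ be the channel to generation $k+1$ through one root event of random role. Then $\mathsf N_{k+1}$ is $\mathsf E_k^{\star n}$ with an observed $n\sim\operatorname{Poisson}(2\mu)$. Inequalities (8) extend to finite trees by induction, and to infinite lines by martingale convergence.

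Put $q_k=\mathbb E_{\mathsf N_k}m^2$. Summing squared path correlations gives $\mathbb E_{\mathsf E_k}m^2\le\kappa q_k/(2\mu)$. Hence

$$
q_{k+1}\le\mathbb E\min\{1,n\kappa q_k/(2\mu)\}.
$$

The right side is continuous in $q_k$, and is strictly below $q_k$ if $\kappa\le1$ and $q_k>0$. So $\kappa\le1$ implies $\rho^*=0$. If $\kappa>1$, Theorem 4.1 and part 1 give $\rho^*>0$. This proves part 3.

**Step 4: noisy leaves suffice.** Assume $\rho^*>0$, and fix $\eta,\epsilon\in(0,1)$. Let $\mathsf N'_k,\mathsf E'_k$ be the same channels with the last generation observed through independent flips of correlation $\eta$. We claim that $\mathsf N'_k\succeq(1-\epsilon)\mathsf N_k$ for some $k$.

Initially $\mathsf N'_0=\eta\mathsf N_0$. Suppose that $\mathsf N'_k\succeq\phi\mathsf N_k$ with $\eta\le\phi\le1-\epsilon$. By (8), $\mathsf E'_k\succeq\phi\mathsf E_k$, and $(\mathsf E'_k)^{\star n}\succeq\phi(\mathsf E_k^{\star n})$ for every $n$.

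Subadditivity of total variation gives $\mathbb E_{\mathsf E_k}|m|\ge\rho^*/(2\mu)$, so $\mathbb E_{\mathsf E'_k}|m|\ge\eta\rho^*/(2\mu)$. By majority vote there is an $n_0$, independent of $k$ and $\phi$, for which $(\mathsf E'_k)^{\star n_0}$ has $\mathbb E|m|\ge1-\epsilon/4$. For $t\le1-\epsilon/2$, the curve of $\phi(\mathsf E_k^{\star n_0})$ is at most $1-\epsilon/2$.

With $\delta_0=\mathbb P(n=n_0)\epsilon/4$, averaging over $n$ gives

$$
b_{\mathsf N'_{k+1}}(t)\ge b_{\phi\mathsf N_{k+1}}(t)+\delta_0\ge b_{(\phi+\delta_0)\mathsf N_{k+1}}(t)\qquad(t\le1-\epsilon/2).
$$

For larger $t$ the last curve equals $t$, so the comparison is automatic. Each generation therefore raises $\phi$ by $\delta_0$ until it exceeds $1-\epsilon$. This proves the claim.

By martingale convergence, for this $k$ and some $L$, the Bayes rule on the truncated tree with $\eta$-noisy leaves has correlation at least $\rho^*-2\epsilon$ with the root.

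**Step 5: the second stage.** Part 2 is trivial if $\kappa\le1$. Otherwise choose $\eta$ so that the first stage has overlap at least $2\eta$ with asymptotic probability at least $1-\epsilon$. Then choose $k,L$ as in Step 4.

Reserve the events in $V=[0,\sqrt N]$. Run the first stage on the rest to obtain $f^0$. For each $u$, run it again with the interior nodes and windows of $u$ also deleted, obtaining $f^u$. Let $\eta_0,\eta_u$ be the signed overlaps. The unexplored events remain Poisson given the labels and $s$, so Remark B.1 shows that $|\eta_0|,|\eta_u|\ge2\eta$ with probability at least $1-2\epsilon-o(1)$.

The reserved events calibrate these runs. Let $G(f,f')$ be $|V|^{-1}$ times the sum of $\Gamma(\omega)f_vf'_{v'}$ over links $v\to v'$ in $V$ with lag at most one. Given the labels, $s$ and the runs, its variance is $O(1/|V|)$. The runs are asymptotically balanced, so the Mecke formula and the ergodic theorem give

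$$
G(f^u,f^0)=b\,\eta_u\eta_0+o_{\mathbb P}(1),\qquad G(f^0,f^0)=b\,\eta_0^2+o_{\mathbb P}(1),\qquad b=\mu^{-1}\!\int\Gamma_1^2\,d\nu>0.
$$

Hence $\hat\eta_u=G(f^u,f^0)/\sqrt{bG(f^0,f^0)}$ consistently estimates $\eta_u\operatorname{sign}\eta_0$ on the event above.

At each leaf of $u$, multiply $f^u$ by an independent sign of mean $\eta/\hat\eta_u$. Apply the Bayes rule of Step 4 to obtain $f_u$, breaking ties at random. If any operation is undefined, guess.

Condition on the labels, $s$ and the neighborhood. The remaining data are invariant in law under label-preserving permutations of the noninterior nodes. So the values of $f^u$ at the leaves are distributed as a sample without replacement from the corresponding communities. Given $\eta_u$, they are asymptotically independent observations with correlation $\eta_u$. After the extra flips, their correlation is $\eta\operatorname{sign}\eta_0$, whatever the value of $\eta_u$.

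The Bayes rule is odd in the leaf values. Steps 1 and 4 therefore give

$$
\mathbb E[f_u\sigma_u\operatorname{sign}\eta_0]\ge\rho^*-6\epsilon-o(1).
$$

Averaging over $u$ and rescaling $\epsilon$ proves part 2. The procedure uses $N+1$ runs of the first stage, so it takes polynomial time. ∎

## F Proofs of Propositions 5.1 and 5.2

**Proposition 5.1.** We have $\sum_j\theta_j<1$, so the intensity is nonnegative. Formula (1) gives $\kappa=\mu m\epsilon^4$, and Theorem 4.1 proves the first claim.

Consider $n$ bins of width $h=T/n$, and let $v_1,\dots,v_n$ be the bin averages of $s$. They sum to zero. At each scale, only the two wavelets cut by the ends of a bin contribute to its average. Hence

$$
|v_k|\le\sum_j\theta_j\min(1,2^j/h)\le9\epsilon h^{-1/4}.
$$

The unordered count matrices keep their law if $s$ is replaced by the step function taking the values $v_k$ in uniformly random order. For this modulator, $X=h\sum_kv_kv'_{\Pi(k)}$ with $\Pi$ a uniform permutation. Given $v$ and $v'$, it has mean zero, and a transposition changes it by at most $4(9\epsilon)^2\sqrt h$.

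Azuma's bound for the martingale that reveals $\Pi$ gives $\mathbb Ee^{yX}\le\exp\{y^2(18\epsilon)^4T/2\}$. Lemma C.1 now proves the second claim. ∎

**Proposition 5.2.** Let the chain jump from $\pm1$ to $0$ at rate $1/h$. Let it jump from $0$ to each of $\pm1$ at equal rates, chosen so that $\mathbb P(s\ne0)=p$. Its covariance is $pe^{-|t|/h}$, so $\kappa=\mu p^2h$. Take

$$
h=80\log(8e/p),\qquad\mu=320/p.
$$

Then $\kappa=320ph\to0$ as $p\to0$.

Divide time into $n=\lfloor T/h\rfloor$ cells of length $h$. For a balanced $f$, call a cell *marked* if the sum of $f$ over the senders of its events has absolute value at least $h/2$. Output a balanced $f$ with the most marked cells.

A cell lies inside one burst with probability $p/e$. In that case all its senders have the same label, and there are at least $h/2$ of them with probability above $0.9$. By the ergodic theorem, the true labeling has at least $pn/4$ marked cells with probability tending to one.

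Now condition on the labels and on $s$, and fix a balanced $f$ with overlap at most $1/4$. The cell sums are independent compound Poisson variables with jumps $\pm1$, variance $h$, and mean at most $h/4$ in absolute value. By Bernstein's inequality, each cell is marked with probability at most $2e^{-h/40}$. The probability of at least $pn/4$ marked cells is therefore at most

$$
\big(8e\cdot e^{-h/40}/p\big)^{pn/4}=e^{-(1+o(1))N}.
$$

A union bound over the at most $2^N$ choices of $f$ completes the proof. ∎
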